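\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal antimicrobial schedules for concave or sigmoidal kill curves: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an exponentially growing microbial population, treated with a drug whose kill curve is increasing, is concave or sigmoidal, and saturates at a level above the growth rate. Katriel proved that the unique concentration profile achieving a prescribed log-reduction with the least area under the curve (AUC) is constant on a finite interval and zero afterwards. We give a shorter proof of this theorem in its full form. It rests on one property of tangent lines, treats concave and sigmoidal curves together, and needs no second derivatives. The same property yields Katriel's theorem on treatment with a deadline. For one-compartment pharmacokinetics with first-order elimination, we replace his optimization over bolus+continuous schedules by a single inequality. This recovers his optimal schedule and also shows that it is the unique optimum among all dosing schedules, confirming his conjecture for that model.
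\end{abstract}

\section{Introduction}

The spread of antimicrobial resistance (\cite{murray}) gives good reason to ask how little drug is enough to clear an infection. Pharmacodynamic models, which express the rate of microbial killing as a function of drug concentration, turn this into a mathematical question (\cite{nielsen,regoes}). Schedules for such models have been sought by optimal control methods (\cite{pena}) and by genetic algorithms (\cite{paterson}), and related problems in cancer chemotherapy have been studied through the Pontryagin maximum principle (\cite{leszczynski}).

For the basic model, with exponential growth and a saturating kill curve that is concave or sigmoidal, \cite{katriel} gave an exact answer to the following question:
\begin{itemize}
\item[] Which time course of the drug concentration reduces the microbial population by a prescribed factor with the smallest area under the curve ($AUC$)?
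\end{itemize}
His main theorem says that one should hold the concentration at a level $c_{opt}$, determined by a scalar equation, until the target is met, and that no other profile does as well. His proof, the only one we know of, is already elementary. It first optimizes over rectangular profiles. It then counts the critical points of a ratio by differentiating an auxiliary function, with separate arguments for concave and sigmoidal curves and an integral estimate in the second case. Finally it integrates a pointwise inequality.

Our purpose is to simplify this proof and those of its two companion theorems. All results are proved under Katriel's assumptions, which are recalled in section \ref{model}.
\begin{itemize}
\item[(i)] We prove the main theorem (Theorem \ref{main}) from one observation: a tangent to the kill curve that passes above the origin lies above the whole curve. This gives at once the uniqueness of $c_{opt}$, the pointwise inequality, and its case of equality. The preliminary optimization, the auxiliary function, the division into cases and the integral estimate all drop out.
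\item[(ii)] A second tangent line solves the problem in which the target must be met by a deadline (Theorem \ref{deadline}).
\item[(iii)] For a one-compartment model with first-order elimination, Katriel found the best schedule made of a bolus followed by a constant infusion, and conjectured that a variable dosing rate cannot do better. We prove his theorem and his conjecture together (Theorem \ref{dosing}), using the fact that the drug present in the body cannot exceed the part of the total dose that has not yet been eliminated.
\end{itemize}
Parts (i) and (ii) occupy section \ref{ideal}, and part (iii) section \ref{kinetics}. Our theorems are numbered as in \cite{katriel}, and none of the results of that paper is assumed.

Several ingredients are not ours. The existence argument for $c_{opt}$ and the step of integrating a linear bound on the kill curve are kept from \cite{katriel}, where the tangent line also appears, as a graphical way of locating $c_{opt}$. Maximizing a ratio by drawing a tangent is familiar from the marginal value theorem of \cite{charnov}. For S-shaped functions it was treated geometrically by \cite{rodriguez}, and the same picture describes their concave envelopes (\cite{udell}). We therefore claim no novelty for Lemma \ref{tangent} as a fact about such curves. Effect per unit concentration is known in pharmacology as \emph{efficiency} (\cite{alvan}). The proof in section \ref{kinetics} is a verification argument of the kind used in dynamic programming (\cite{bellman}); to our knowledge the inequality obtained there, and the resulting proof of the conjecture, are new.

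\section{The model of growth and killing}\label{model}

A \emph{concentration profile} is a non-negative function $C\in L^1[0,\infty)$, and profiles that agree almost everywhere are identified. Its cost is
$$AUC=\int_0^\infty C(t)\,dt.$$
The microbial population obeys $B'=[r-k(C(t))]B$, where $r>0$ is the growth rate and $k$ is the kill curve. The assumptions on $k$ are:
\begin{itemize}
\item[(A1)] $k$ is continuous and increasing on $[0,\infty)$, twice differentiable on $(0,\infty)$, and $k(0)=0$.
\item[(A2)] $k(c)$ has a finite limit $k_{max}$ as $c\to\infty$.
\item[(A3)] There is $b\geq0$ such that $k''>0$ on $(0,b)$ and $k''<0$ on $(b,\infty)$.
\end{itemize}
The concave case is $b=0$ and the sigmoidal case is $b>0$. In both,
\begin{equation}\label{shape}
k\text{ is convex on }[0,b]\text{ and strictly concave on }[b,\infty).
\end{equation}
We also assume that $\alpha=k_{max}/r>1$, since otherwise the population never decreases. By (A3), $k$ is not constant on any interval, so it is strictly increasing. We write $z$ for the concentration at which $k(z)=r$, called $zMIC$ in \cite{katriel}.

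\begin{example}
The Hill function $k(c)=k_{max}c^\gamma/(C_{50}^\gamma+c^\gamma)$ satisfies (A1)--(A3) for all $\gamma>0$, with $b=0$ exactly when $\gamma\leq1$.
\end{example}

The log-reduction $LR(T)=\log_{10}(B(0)/B(T))$ is given by
\begin{equation}\label{LR}
\ln(10)\cdot LR(T)=\int_0^T[k(C(t))-r]\,dt,
\end{equation}
and we put $LR_{max}=\max_{T\geq0}LR(T)$. The maximum exists: $k$ is bounded and $k(C(t))\leq r/2$ outside a set of finite measure, so $LR(T)\to-\infty$. Throughout we fix a target $LR_{target}>0$ (a zero target needs no drug) and write
$$L=\ln(10)\cdot LR_{target},\qquad f_r(c)=\frac{k(c)-r}{c}\quad(c>0).$$
Thus $f_r(c)$ is the net kill obtained per unit of $AUC$ spent at concentration $c$. The indicator function of $[0,T]$ is denoted by $\one_{[0,T]}$.

\section{Minimizing exposure: the `ideal' profile from a tangent line}\label{ideal}

We first allow every concentration profile.

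\begin{prob}\label{p1}
Minimize $AUC$ over all concentration profiles with $LR_{max}=LR_{target}$.
\end{prob}

\begin{theorem}[Katriel]\label{main}
Assume (A1)--(A3) and $\alpha>1$. The equation
\begin{equation}\label{crit}
k'(c)=\frac{k(c)-r}{c}
\end{equation}
has exactly one solution $c_{opt}>0$, and this is the only maximizer of $f_r$. Problem \ref{p1} has the unique solution
$$C_{opt}=c_{opt}\one_{[0,T_{opt}]},\qquad T_{opt}=\frac{L}{k(c_{opt})-r}.$$
For this profile $LR(T_{opt})=LR_{target}$, and the minimal $AUC$ is
$$AUC_{opt}=c_{opt}T_{opt}=\frac{L\,c_{opt}}{k(c_{opt})-r}.$$
The same holds if the constraint is relaxed to $LR_{max}\geq LR_{target}$.
\end{theorem}

Equation \eqref{crit} says that the tangent to $k$ at $c$ passes through the point $(0,r)$, which lies above the origin. The following lemma applies to every such tangent.

\begin{lemma}\label{tangent}
Let $\ell$ be the tangent line to $k$ at a point $c>0$. If $\ell(0)>0$, then $\ell(u)>k(u)$ for all $u\geq0$ other than $c$.
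\end{lemma}

\begin{proof}
A convex function lies above its tangents, whereas $k(0)<\ell(0)$. Hence $c>b$ by \eqref{shape}, and strict concavity gives $\ell>k$ on $[b,\infty)\setminus\{c\}$. On $[0,b]$ the concave function $\ell-k$ is then positive at both endpoints, and so throughout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The continuous function $f_r$ is negative near $0$, is positive for large $c$, and tends to $0$ at infinity. So it attains a positive maximum, at which $f_r'=0$, that is, \eqref{crit} holds.

Let $c_{opt}$ be \emph{any} solution of \eqref{crit}, and put $m=f_r(c_{opt})$. The tangent at $c_{opt}$ is $\ell(u)=r+mu$, so Lemma \ref{tangent} gives
\begin{equation}\label{line}
k(u)-r\leq mu\quad(u\geq0),\qquad\text{with equality only at }u=c_{opt}.
\end{equation}
Dividing by $u$ shows that $c_{opt}$ is the strict global maximizer of $f_r$. In particular it is unique, and $m>0$.

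Integrating \eqref{line} along any profile gives, for every $T$,
\begin{equation}\label{bound}
\ln(10)\cdot LR(T)\leq m\int_0^T C(t)\,dt\leq m\cdot AUC,
\end{equation}
with equality throughout exactly when $C=c_{opt}\one_{[0,T]}$. So if $LR(T)\geq LR_{target}$ for some $T$, then $AUC\geq L/m=c_{opt}T_{opt}$, and equality forces $C=c_{opt}\one_{[0,T]}$ with $T=T_{opt}$. Conversely, \eqref{bound} applied to $C_{opt}$ gives $LR(T)\leq LR_{target}$ for all $T$, with equality at $T_{opt}$.
\end{proof}

The proof did not use the monotonicity of $k$ or its second derivative. Theorem \ref{main} therefore holds for any continuous $k$ that is differentiable on $(0,\infty)$ and satisfies $k(0)=0$, (A2), \eqref{shape} and $\alpha>1$.

For the two remaining theorems we return to (A1)--(A3) and record one consequence. The continuous function $f_r'$ vanishes only at the maximizer of $f_r$, so
\begin{equation}\label{sign}
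f_r'>0\ \text{ on }(0,c_{opt}),\qquad f_r'<0\ \text{ on }(c_{opt},\infty).
\end{equation}

When $T_{opt}$ is too long to wait, one is led to the following variant.

\begin{prob}\label{p2}
Given $\hat T>0$, minimize $AUC$ over all concentration profiles for which $LR(T)=LR_{target}$ at some time $T\leq\hat T$.
\end{prob}

\begin{theorem}[Katriel]\label{deadline}
Assume (A1)--(A3) and $\alpha>1$, and let $T_{min}=L/(k_{max}-r)$.
\begin{itemize}
\item[(i)] For $\hat T\geq T_{opt}$, the unique solution of Problem \ref{p2} is $C_{opt}$.
\item[(ii)] For $\hat T\leq T_{min}$, no profile meets the deadline.
\item[(iii)] For $T_{min}<\hat T<T_{opt}$, the unique solution is $\hat c\,\one_{[0,\hat T]}$, where $\hat T\,[k(\hat c)-r]=L$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{main}, and part (ii) from \eqref{LR} and $k<k_{max}$. In case (iii), $k(c_{opt})<r+L/\hat T<k_{max}$, so $\hat c$ is well defined and exceeds $c_{opt}$. Write the tangent at $\hat c$ as $\ell(u)=r+s+pu$. Then $s=-\hat c^{\,2}f_r'(\hat c)>0$ by \eqref{sign}, so Lemma \ref{tangent} applies. Also $p>0$, since $\ell(u)>k(u)>\ell(\hat c)$ for $u>\hat c$. For a profile meeting the target at time $T\leq\hat T$, integration of $k\leq\ell$ gives
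$$s\hat T+p\,\hat c\,\hat T=L\leq sT+p\int_0^T C(t)\,dt\leq s\hat T+p\cdot AUC.$$
Thus $AUC\geq\hat c\,\hat T$, with equality exactly when $T=\hat T$ and $C=\hat c\,\one_{[0,\hat T]}$. This profile meets the deadline by the choice of $\hat c$.
\end{proof}

\section{Adding pharmacokinetics: the best of all dosing schedules}\label{kinetics}

Suppose now that the drug is delivered into one compartment of volume $V$, from which it is eliminated with first-order rate constant $\mu>0$. A \emph{dosing schedule} is a finite non-negative Borel measure $\nu$ on $[0,\infty)$. Its atoms are bolus doses, and its total mass $D$ is the cumulative dose. It produces the profile
\begin{equation}\label{pk}
C(t)=V^{-1}\int_{[0,t]}e^{-\mu(t-s)}\,\nu(ds).
\end{equation}
The \emph{bolus+continuous} schedule with level $\bar c$ and duration $T_{bc}\geq0$ consists of a bolus $V\bar c$ at time $0$ and an infusion at rate $\mu V\bar c$ on $[0,T_{bc}]$. It has $D=V\bar c\,(1+\mu T_{bc})$ and
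\begin{equation}\label{bc}
C(t)=\begin{cases}\bar c&0\leq t\leq T_{bc},\\ \bar c\,e^{-\mu(t-T_{bc})}&t>T_{bc}.\end{cases}
\end{equation}
\cite{katriel} solved the next problem within this two-parameter family. We pose it without that restriction.

\begin{prob}\label{p3}
Minimize $AUC$ over all dosing schedules whose profile \eqref{pk} satisfies $LR_{max}=LR_{target}$.
\end{prob}

\begin{theorem}\label{dosing}
Assume (A1)--(A3) and $\alpha>1$, and let $\rho=\int_z^{c_{opt}}f_r(u)\,du$. Problem \ref{p3} has a unique solution $\nu_{opt}$, which is the bolus+continuous schedule with the following parameters.
\begin{itemize}
\item[(i)] If $\rho<\mu L$, then
$$\bar c=c_{opt},\qquad T_{bc}=\frac{L-\mu^{-1}\rho}{k(c_{opt})-r}.$$
\item[(ii)] If $\rho\geq\mu L$, then $T_{bc}=0$, and $\bar c\in(z,c_{opt}]$ is determined by $\int_z^{\bar c}f_r(u)\,du=\mu L$.
\end{itemize}
In both cases the minimal $AUC$ is $(\mu^{-1}+T_{bc})\,\bar c$, and the target is met at time
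$$T^*=T_{bc}+\mu^{-1}\ln(\bar c/z).$$
\end{theorem}

Since $\nu_{opt}$ is itself of bolus+continuous type, this contains Theorem 3 of \cite{katriel}. It also proves the conjecture made in section 7 of that paper.

The proof follows the quantity
\begin{equation}\label{reserve}
R(t)=\mu\int_t^\infty C(s)\,ds=C(t)+V^{-1}\nu\big((t,\infty)\big),
\end{equation}
where the second expression comes from \eqref{pk} by exchanging the order of integration. Thus $VR(t)$ is the amount of drug not yet eliminated, whether it is in the body or still to be given. The function $R$ is Lipschitz, and \eqref{reserve} shows that
\begin{equation}\label{facts}
C\leq R,\qquad R'=-\mu C\ \text{ a.e.},\qquad R(0)=\mu\cdot AUC=D/V.
\end{equation}
Because of the ceiling $C\leq R$, the slope $m$ in \eqref{line} can be replaced by the best efficiency still available. Noting that $z<c_{opt}$, define
$$F(u)=\begin{cases}0&0\leq u\leq z,\\ f_r(\min\{u,c_{opt}\})&u\geq z,\end{cases}
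\qquad\Phi(x)=\int_0^xF(u)\,du.$$
The function $F$ is continuous. Its integral $\Phi$ vanishes on $[0,z]$ and then increases strictly to infinity.

\begin{lemma}\label{budget}
For every dosing schedule and every $T>0$,
$$\mu\ln(10)\cdot LR(T)\leq\Phi(D/V).$$
Equality holds exactly when $R(T)=z$ and $C=\min\{R,c_{opt}\}$ a.e.\ on $[0,T]$.
\end{lemma}

\begin{proof}
For $0\leq c\leq u$ we have $k(c)-r\leq cF(u)$, with equality exactly when $u\geq z$ and $c=\min\{u,c_{opt}\}$. Indeed, the left side is negative if $c<z$, and if $c\geq z$ the claim follows from \eqref{sign}. By \eqref{facts}, therefore,
$$\mu\int_0^T[k(C)-r]\,dt\leq\int_0^T\mu C\,F(R)\,dt=\Phi(R(0))-\Phi(R(T))\leq\Phi(D/V).$$
As $R$ is continuous and non-increasing, the first inequality is an equality exactly when $R(T)\geq z$ and $C=\min\{R,c_{opt}\}$ a.e.\ on $[0,T]$. The second is an equality exactly when $R(T)\leq z$.
\end{proof}

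\begin{proof}[Proof of Theorem \ref{dosing}]
The schedule $\nu_{opt}$ has $D/V=R_0$, where $R_0=\bar c\,(1+\mu T_{bc})>z$. Its parameters make $\Phi(R_0)=\mu L$. In case (ii) this is the definition of $\bar c$, and in case (i)
$$\Phi(R_0)=\rho+\mu T_{bc}\,c_{opt}f_r(c_{opt})=\mu L.$$
For this schedule, \eqref{reserve} gives $R(t)=\bar c\,[1+\mu(T_{bc}-t)]$ up to time $T_{bc}$, and $R=C$ afterwards. Hence $C=\min\{R,c_{opt}\}$ everywhere, and $R$ takes the value $z$ at $T^*$ and at no other time. Lemma \ref{budget} now gives $LR_{max}=LR(T^*)=LR_{target}$.

Let $\nu$ be any schedule meeting the target, say at time $T$. Lemma \ref{budget} gives $\Phi(D/V)\geq\mu L=\Phi(R_0)$, so $\mu\cdot AUC=D/V\geq R_0$. Thus $\nu_{opt}$ is optimal.

If $\nu$ is also optimal, then equality holds in Lemma \ref{budget}, so its function $R$ satisfies
$$R'=-\mu\min\{R,c_{opt}\}\ \text{ a.e.\ on }[0,T],\qquad R(0)=R_0,\qquad R(T)=z.$$
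The right side of the differential equation is Lipschitz in $R$. Hence $\nu$ and $\nu_{opt}$ have the same $R$ on $[0,T]$, and $T=T^*$. By \eqref{reserve} and \eqref{facts}, the tail $\nu((t,\infty))=V[R(t)+\mu^{-1}R'(t)]$ agrees with that of $\nu_{opt}$ for almost every $t<T^*$, and so for every $t<T^*$ by right-continuity. Both tails then vanish from $T_{bc}$ on, because $T_{bc}<T^*$. The total masses also agree, so $\nu=\nu_{opt}$.
\end{proof}

\section{Discussion}

In all three proofs the curvature of the kill curve matters only through Lemma \ref{tangent} and the strict monotonicity of $k$. The tangent through $(0,r)$ gives the ideal profile, and a tangent with a higher intercept gives the best profile under a deadline.

With pharmacokinetics, enlarging the class of competitors makes the problem easier. The original proof computes the log-reduction of a general bolus+continuous schedule, eliminates one parameter, compares an interior value of the $AUC$ with an endpoint value, and differentiates. Lemma \ref{budget} replaces these steps by one integration. Its case of equality also explains why $c_{opt}$ does not depend on the elimination rate. The optimal rule is $C=\min\{R,c_{opt}\}$: at each moment, use the most efficient concentration that the remaining drug allows. The two cases of Theorem \ref{dosing} differ only in whether $R$ starts above $c_{opt}$.

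The arguments depend on the form \eqref{LR} of the log-reduction, and so do not cover density-dependent growth, persister cells or resistant strains. Theorem \ref{dosing} also assumes a single compartment with first-order elimination, into which drug can be delivered instantaneously. We have not treated an absorption phase or several compartments, for which the ceiling $C\leq R$ would have to be replaced by a sharper constraint.

\end{document}
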